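\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\eN}{\square}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\FDP}{\mathrm{FDP}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Multiple testing in the open setting:\\
  symmetry, lost capital, and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In the open setting of multiple testing, new null hypotheses may be added at any time
  while the old ones are still being tested.
  I assume that each hypothesis has its own test supermartingale
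  and that only one of them, chosen predictably, moves at each step.
  Then there is no need to give the hypotheses unequal weights,
  and each hypothesis that is not under suspicion adds to the multiplicity correction
  only the capital lost on it.
  The main result is a completeness theorem.
  Consider any guarantee, achieved by any method,
  that is stated in terms of the capitals of the suspected hypotheses
  and the number $K$ of hypotheses tested so far.
  For large $K$, and up to factors arbitrarily close to 1 in the capitals and in the evidence,
  it is also achieved by a symmetric martingale merging function.
  There is a similar theorem for false discovery rates.
  I also find the critical constant $c$ such that the e-BH procedure,
  run at a reduced level as if the current $K$ had been fixed in advance,
  can be matched once it makes $c\ln\ln K+O(1)$ discoveries.
\end{abstract}

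\section{Introduction}

In game-theoretic probability \cite{Shafer/Vovk:2019}
a null hypothesis is tested by a gambler, Sceptic, who bets against it without risking debt.
The factor by which he multiplies his capital measures the evidence he has found.
Vovk \cite{Vovk:2024} extends this picture to several hypotheses,
one of which is tested at each step.
He describes all functions that merge the resulting test martingales into a test martingale,
and uses them to bound the number of true discoveries.
His simulations show a large gain from tolerating a single false discovery.

The number of hypotheses in \cite{Vovk:2024} is fixed in advance.
Two of the questions left there concern false discovery rates
and the \emph{open setting}, in which this number is unbounded.
For the latter, Vovk remarks that the hypotheses can no longer be treated alike,
since the natural numbers carry no uniform distribution.
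The standard methods agree with this remark.
Weighted Bonferroni and the online version \cite{Fischer/etal:2024}
of the e-BH procedure \cite{Wang/Ramdas:2022} both start from a summable sequence of weights.
For arbitrarily dependent e-processes,
de Heide \cite{deHeide:2026} has recently proved that such weights are forced:
no nontrivial admissible pointwise merger that is coherent across horizons is symmetric.

In this paper I show that the answer in Vovk's own model is different.
\begin{itemize}
\item
  Symmetric martingale merging functions exist in the open setting,
  and they are indexed by the probability measures on $[0,1]$.
  With them, the multiplicity of a claim about $m$ hypotheses
  is at most $m$ plus the total capital lost by the Sceptics (Sect.~\ref{sec:merging}).
\item
  These functions are asymptotically complete for guarantees that are stated
  in terms of the capitals of the suspected hypotheses and the number of hypotheses tested
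  (Theorem~\ref{thm:complete}, the main result).
  The competing method need not be symmetric or be a merging function.
\item
  A claim that tolerates a fixed number $m-1$ of exceptions, at a large multiplicity $N$,
  can use the threshold $N(\ln N)^a/m$ if and only if $a>1/m$.
  A constant can replace the logarithmic factor
  when $m$ is of order $\ln\ln N$ (Theorem~\ref{thm:thresholds}).
\item
  There are counterparts for false discovery rates
  (Theorems~\ref{thm:FDR-complete} and~\ref{thm:eBH}).
\end{itemize}

Several ingredients are known.
Mixtures of constant bets are standard for a single sequence of observations
\cite{Robbins:1970,Cover:1991,Orabona/Jun:2024,Waudby-Smith/Ramdas:2024}.
The closest work on multiple testing is by Fischer and Ramdas \cite{Fischer/Ramdas:2024}.
They treat hypotheses that are tested once each,
show that admissible online closed testing must use e-values,
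and work with products of sequential e-values.
Theorem~\ref{thm:complete} reduces the choice of a method,
for the guarantees it covers, to the choice of one measure on $[0,1]$.
Simultaneous bounds on false discovery proportions for online p-values
are given in \cite{Katsevich/Ramdas:2020,Meah/etal:2024}.
Measuring multiplicity by the unsuccessful tests is an idea present
in \cite{Storey:2002,Barber/Candes:2015,Tian/Ramdas:2021}.
For recent work on Vovk's merging functions with a fixed number of hypotheses,
see \cite{Dubey/Huo:2026}.
The longer proofs are in Appendix~\ref{app:proofs}.

\section{The open setting}
\label{sec:setting}

Fix a measurable space with a filtration $(\FFF_n)_{n\ge0}$.
An \emph{open family} consists of a predictable sequence $k_1,k_2,\dots$ of positive integers
and adapted processes $S^{(1)},S^{(2)},\dots$ with values in $[0,\infty)$ such that
\[
  S^{(k)}_0=1,
  \qquad
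  S^{(k)}_n=S^{(k)}_{n-1}
  \text{ unless } k=k_n.
\]
This is the condition of being \emph{uncorrelated} used in \cite{Vovk:2024},
which follows Shafer \cite{Shafer:1996}.
We call $S^{(k)}_n$ the \emph{capital} of hypothesis $k$.
A hypothesis may be revisited any number of times,
and the choice of $k_n$ may depend on all earlier data.

A \emph{test supermartingale} is a nonnegative supermartingale starting from 1.
For a probability measure $Q$, let $J_Q$ be the set of $k$
for which $S^{(k)}$ is a test supermartingale under $Q$.
The actual probability measure is $\P$, and the hypotheses in $J_{\P}$ are called \emph{true}.
A \emph{martingale test} assigns to each $Q$ a test supermartingale $S^Q$ under $Q$.
As in \cite{Vovk:2024}, the \emph{necessity} of a property $A$ of $Q$ is
\[
  \eN_n(A):=\inf_{Q\notin A}S^Q_n.
\]
By Ville's inequality, the probability that some property violated by $\P$
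ever has necessity $1/\delta$ or more is at most $\delta$.

We will compare two measures of multiplicity,
\[
  K_n:=\left|\{k_1,\dots,k_n\}\right|
  \qquad\text{and}\qquad
  L_n:=\sum_k\bigl(1-S^{(k)}_n\bigr)^+,
\]
the number of hypotheses tested and the \emph{lost capital}.
If $m$ hypotheses have capitals above 1, then $L_n+m\le K_n$.
The gap can be large.
A hypothesis abandoned after a loss of one per cent contributes $0.01$ to $L_n$,
and a hypothesis showing a profit contributes nothing.

\section{Merging infinitely many test martingales}
\label{sec:merging}

Consider measurable functions $F\ge0$ of nonnegative sequences $(s_1,s_2,\dots)$
in which all but finitely many terms equal 1.
Such a function is an \emph{open martingale merging function}
if $F(S^{(1)}_n,S^{(2)}_n,\dots)$ is a test martingale for every open family of test martingales.
For a finite measure $\mu$ on $[0,1]$, put
\[
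  F_\mu(s_1,s_2,\dots):=\int\prod_k(1-\lambda+\lambda s_k)\,\mu(\mathrm{d}\lambda).
\]

\begin{proposition}\label{prop:deFinetti}
  The symmetric open martingale merging functions
  are exactly the functions $F_\mu$ with $\mu$ a probability measure.
  They also map open families of test supermartingales to test supermartingales.
\end{proposition}

We cannot choose one hypothesis symmetrically at random,
but we can choose a set of hypotheses in this way, including each with probability $\lambda$.
The function $F_\mu$ is the expected product of the capitals in such a set.

The \emph{$\mu$-test} is the martingale test in which $S^Q_n$ is $F_\mu$
applied to the capitals $S^{(k)}_n$, $k\in J_Q$, the other arguments being set to 1.
For a sequence $s=(s_1,\dots,s_m)$ of numbers exceeding 1 and a real $N\ge m$, define
\[
  \Phi_\lambda(s,N):=(1-\lambda)^{N-m}\prod_{i=1}^m(1-\lambda+\lambda s_i),
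  \qquad
  \Phi_\mu(s,N):=\int\Phi_\lambda(s,N)\,\mu(\mathrm{d}\lambda),
\]
with $0^0:=1$.
These functions increase in each $s_i$ and decrease in $N$.

\begin{proposition}\label{prop:lost}
  Let $B$ be a nonempty set of hypotheses whose capitals at time $n$ exceed 1.
  For the $\mu$-test and every $N\ge L_n+|B|$, in particular for $N=K_n$,
  \[
    \eN_n(B\not\subseteq J_Q)\ge\Phi_\mu\bigl((S^{(k)}_n)_{k\in B},N\bigr).
  \]
\end{proposition}

\begin{proof}
  Suppose $B\subseteq J_Q$, and consider the factors in $S^Q_n$ with $k\notin B$.
  A capital of at least 1 gives a factor of at least 1.
  A capital $1-l$ with $l\in(0,1]$ gives $1-\lambda l\ge(1-\lambda)^l$.
  The product of these factors is therefore at least $(1-\lambda)^{L_n}$.
\end{proof}

This gives a discovery matrix, in the sense of \cite{Vovk/Wang:2023,Vovk:2024}, for the open setting.
Let $S^1\ge S^2\ge\dots\ge S^W$ be the capitals that exceed 1 at time $n$.
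For $0\le j<r\le W$, the statement that more than $j$ of the top $r$ hypotheses are false
has necessity at least
\begin{equation}\label{eq:DM}
  D_{r,j}:=\Phi_\mu\bigl((S^{j+1},\dots,S^r),\,L_n+r-j\bigr).
\end{equation}

A convenient default is the probability measure $\mu_0$ given by
$\mu_0([0,\lambda]):=\ln3/\ln(3+\ln(1/\lambda))$,
which is of the type introduced by Robbins \cite{Robbins:1970}.
Put
\[
  h(\beta):=\ln\beta-1+1/\beta,
  \qquad\beta>1.
\]
This function is positive and increasing.

\begin{proposition}\label{prop:explicit}
  If $\beta>1$, $N\ge m$, and $s_1,\dots,s_m\ge\beta N/m$, then
  \[
    \Phi_{\mu_0}(s,N)\ge\frac{e^{m h(\beta)}}{(m+1)\,\ell\ln^2\ell},
    \qquad\text{where }
    \ell:=3+\ln\left(1+\frac{\beta N}{(\beta-1)m}\right).
  \]
\end{proposition}

\section{What can be guaranteed?}
\label{sec:complete}

Proposition~\ref{prop:deFinetti} concerns a narrow class of methods.
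A general martingale test can use the order in which the hypotheses arrived
and the whole history of the data.
In this section we compare the $\mu$-tests with all such methods.

A \emph{pattern} is a pair $(s,K)$,
where $s=(s_1,\dots,s_m)$ is a nonempty sequence with $s_1\ge\dots\ge s_m>1$
and $K\ge m$ is an integer.
We write $|s|:=m$.
The pattern \emph{occurs} at time $n$ on a set $B$ of $m$ hypotheses
if $K_n=K$ and the capitals of the hypotheses in $B$ are $s_1,\dots,s_m$.
A function $G$ from patterns to $[0,\infty)$ is an \emph{attainable guarantee}
if every open family has a martingale test such that
\[
  \eN_n(B\not\subseteq J_Q)\ge G(s,K)
  \quad\text{whenever $(s,K)$ occurs at time $n$ on $B$.}
\]
No regularity of $G$ is assumed, and the test may be tailored to the family.
For example, Bonferroni with decreasing weights $w_1,w_2,\dots$ of sum 1,
assigned in the order of arrival, attains $G(s,K)=w_K s_1$.
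By Proposition~\ref{prop:lost}, $\Phi_\mu$ is attainable for every probability measure $\mu$.
The next theorem is an approximate converse.

\begin{theorem}\label{thm:complete}
  For each $\eta\in(0,1]$ there is a constant $C_\eta$
  such that the following holds for every attainable guarantee $G$.
  \begin{enumerate}
  \item[(a)]
    There is a probability measure $\mu$ on $(0,1]$ such that, for all patterns,
    \begin{equation}\label{eq:complete}
      G(s,K)\le1+C_\eta\,\Phi_\mu\bigl((1+\eta)s,K\bigr).
    \end{equation}
  \item[(b)]
    For every $\kappa>0$ there are $K_0$ and a probability measure $\mu$ on $(0,1]$
    such that \eqref{eq:complete} holds with $\kappa$ in place of $C_\eta$
    for all patterns with $K\ge K_0$.
  \end{enumerate}
\end{theorem}

Taking $\kappa:=\eta$ and $\mu':=(\delta_0+\eta\mu)/(1+\eta)$,
where $\delta_0$ is the unit mass at 0, we obtain
\[
  G(s,K)\le(1+\eta)\,\Phi_{\mu'}\bigl((1+\eta)s,K\bigr),
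  \qquad K\ge K_0.
\]
One measure serves all large $K$, all numbers of suspected hypotheses, and all capitals.
Moreover, the $\mu'$-test attains $\Phi_{\mu'}(\cdot,K)$ as long as $L_n+|s|\le K$,
however many hypotheses have been tested.
So whatever can be guaranteed in terms of the number of hypotheses
can asymptotically be guaranteed, symmetrically, in terms of the lost capital.

A guarantee refers to the worst arrangement of a given pattern.
Weights can still help if the false hypotheses happen to be the ones they favour.

\section{Allowing exceptions}
\label{sec:exceptions}

Let us now look at rules of Bonferroni type.
Such a rule is given by a positive integer $m=m(N)$ and a number $\beta=\beta(N)>1$
for each sufficiently large integer $N$.
At any time $n$, and for any $N\ge L_n+m(N)$,
it claims that fewer than $m$ true hypotheses have capital $\beta N/m$ or more.
If this claim is ever wrong, we say that there is an \emph{error of size $N$}.
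The case $m=1$ is family-wise testing,
and $m=2$ is the almost family-wise testing of \cite{Vovk:2024}.
With a fixed number $N$ of hypotheses a constant $\beta$ would do,
so the growth of $\beta$ is the cost of the open setting.

The rule is \emph{safe} if the probability of an error of some size $N\ge N_0$
tends to 0 as $N_0\to\infty$, uniformly over all open families and all $\P$.
A safe rule can be used from the first step at any desired significance level,
by allowing only $N\ge N_0$.
The rule \emph{fails} if, for some open family of independent test martingales each moving at most once,
errors of arbitrarily large size occur almost surely, even when only $N=K_n$ is allowed.

\begin{theorem}\label{thm:thresholds}
  \begin{enumerate}
  \item[(a)]
    Let $m$ be constant and $\beta$ nondecreasing.
    The rule is safe if
    \[
      \sum_N\frac{1}{N\beta(N)^m}<\infty
    \]
    and fails otherwise.
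  \item[(b)]
    Let $\beta$ be constant and $m(N)=\lceil c\ln\ln N\rceil$ with $c>0$.
    The rule is safe if $c\,h(\beta)>1$ and fails if $c\,h(\beta)<1$.
  \end{enumerate}
\end{theorem}

Family-wise validity thus costs a factor slightly larger than $\ln N$,
and one exception reduces this factor to its square root.
This is an exact counterpart, in the open setting, of the gain that Vovk observed in simulations.
By Proposition~\ref{prop:explicit}, the single measure $\mu_0$ covers all safe rules in (b)
with $c\,h(\beta)>1$, and all rules in (a) with $\beta(N)=(\ln N)^a$, $a>1/m$.

The two criteria have the same form as the laws of Robbins and Siegmund \cite{Robbins/Siegmund:1972}
and Kiefer \cite{Kiefer:1972} for small order statistics of independent uniform variables,
and the proof of failure is the classical block argument.
What Theorem~\ref{thm:thresholds} adds is that these thresholds remain safe
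when the hypotheses are revisited adaptively and $N$ only has to cover $L_n+m$.

\section{False discovery rates}
\label{sec:FDR}

A \emph{procedure} assigns to every open family
adapted sets of discoveries $R_n\subseteq\{k_1,\dots,k_n\}$.
Its false discovery proportion is
$\FDP_n:=|R_n\cap J_{\P}|/\max(|R_n|,1)$.
It \emph{controls FDR at level $\alpha$} if $\E(\FDP_\tau)\le\alpha$
for every open family, every $\P$, and every bounded stopping time $\tau$.

\begin{algorithm}[bt]
  \caption{Discoveries in the open setting}
  \label{alg:open}
  \begin{algorithmic}[1]
    \Require probability measure $\mu$ on $[0,1]$ and numbers $q,\delta\in(0,1)$.
    \For{$n=1,2,\dots$}
      \State compute $L_n$ and sort the capitals exceeding 1 as $S^1\ge\dots\ge S^W$
      \State $r^*:=0$
      \For{$r=1,\dots,W$}
        \State $m:=\lfloor qr\rfloor+1$
        \If{$D_{r,r-m}\ge1/\delta$, with $D$ defined by \eqref{eq:DM},}
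          \State $r^*:=r$
        \EndIf
      \EndFor
      \State let $R_n$ consist of the top $r^*$ hypotheses
    \EndFor
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:open} turns the discovery matrix into a procedure,
as is usual with simultaneous confidence bounds \cite{Goeman/Solari:2011}.
It is symmetric apart from the breaking of ties.
If $\FDP_n>q$, then at least $\lfloor qr^*\rfloor+1$ of the discoveries are true hypotheses,
and so $S^{\P}_n\ge1/\delta$ by Proposition~\ref{prop:lost}.
Hence
\begin{equation}\label{eq:FDP}
  \P\Bigl(\sup_n\FDP_n>q\Bigr)\le\delta,
  \qquad
  \E\Bigl(\sup_n\FDP_n\Bigr)\le q+\delta.
\end{equation}

Property \eqref{eq:FDP} is much stronger than FDR control,
and one might expect it to cost discoveries.
Let us say that a procedure \emph{promises} a set $\PPP$ of patterns
if it makes at least $|s|$ discoveries whenever a pattern $(s,K)\in\PPP$ occurs.
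The next theorem shows that, as far as promises for large $K$ are concerned,
the cost can be made arbitrarily small.

\begin{theorem}\label{thm:FDR-complete}
  Let $0<\alpha<\alpha+\eta<1$.
  Suppose some procedure controls FDR at level $\alpha$ and promises $\PPP$.
  Then there are $\mu$ and $K_1$ such that Algorithm~\ref{alg:open},
  with $q:=\alpha+\eta$ and $\delta:=\eta$, has the following property.
  For every $(s,K)\in\PPP$ with $K\ge K_1$, it makes at least $r:=|s|$ discoveries
  whenever $L_n+r\le K$ and some $r$ hypotheses have capitals
  at least $(1+\eta)s_1,\dots,(1+\eta)s_r$.
\end{theorem}

The most familiar promise is that of e-BH \cite{Wang/Ramdas:2022}.
At level $\alpha/\beta$ and with $N$ hypotheses,
it rejects the top $r$ of them whenever
\begin{equation}\label{eq:eBH}
  S^r\ge\frac{\beta N}{\alpha r}.
\end{equation}
We can say exactly how many discoveries are needed, to first order,
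for this promise to survive in the open setting.

\begin{theorem}\label{thm:eBH}
  Let $\alpha\in(0,1)$, $\beta>1$, and $c^*:=1/(\alpha h(\beta))$.
  \begin{enumerate}
  \item[(a)]
    If $c>c^*$, there are $r_0\ge3$ and $q,\delta$ with $q+\delta=\alpha$
    such that Algorithm~\ref{alg:open} with $\mu_0$ rejects the top $r$ hypotheses
    whenever \eqref{eq:eBH} holds with $N\ge L_n+r$ and $r\ge\max(r_0,c\ln\ln N)$.
  \item[(b)]
    If $0<c<c^*$, no procedure controlling FDR at level $\alpha$ does this for any $r_0$,
    even if only $N=K_n$ is required.
  \end{enumerate}
\end{theorem}

Part (a) is out of reach of every method that is valid under arbitrary dependence,
whatever the value of $c$.
Indeed, let the hypotheses $k\in(2^{j-1},2^j]$ be tested together at step $j$
by one and the same fair bet, paying $2\beta/\alpha$ or 0, independently for different $j$.
All hypotheses are true,
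but almost surely \eqref{eq:eBH} holds with $N=2^j$ and $r=N/2$ for infinitely many $j$.

\section{Smaller measures of multiplicity}
\label{sec:Hellinger}

The lost capital charges $(1-s)^+$ for a hypothesis with capital $s$.
A charge $\chi(s)\ge0$ with $\inf_{s<1}\chi(s)/(1-s)=0$ would be useless.
To see this, fix any target $s'>1$
and test fresh hypotheses by fair bets that end at $s$ or $s'$.
The target is reached almost surely,
and the expected total charge for the losers is $(s'-1)\chi(s)/(1-s)$,
which can be made arbitrarily small.

We can do better if we know the bets as well as their results.
Suppose $S^{(k_n)}_n=S^{(k_n)}_{n-1}f_n$ for an adapted $f_n\ge0$.
Suppose also that we know a predictable $b_n\in[0,1]$ such that, whenever $k_n$ is true,
\[
  \E(f_n\mid\FFF_{n-1})\le1,
  \qquad
  \E\bigl(\sqrt{f_n}\mid\FFF_{n-1}\bigr)\ge b_n.
\]
When $f_n$ is a likelihood ratio, we can take $b_n$ to be the Hellinger affinity
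of the two distributions.
Put
\[
  c^{(k)}_n:=\prod_{i\le n:\,k_i=k}b_i,
  \qquad
  H_n:=\sum_k\bigl(1-c^{(k)}_n\bigr).
\]

\begin{proposition}\label{prop:Hellinger}
  Under these assumptions, the processes
  \[
    X^{(k)}_n:=e^{-2(1-c^{(k)}_n)}
    \left(1+\frac12\Bigl(\sqrt{S^{(k)}_n}-c^{(k)}_n\Bigr)^2\right)
  \]
  form an open family, and $X^{(k)}$ is a test supermartingale for every true $k$.
  We have $X^{(k)}_n\ge S^{(k)}_n/15$, and the lost capital of this family is at most $2H_n$.
\end{proposition}

So our positive results hold with $2H_n$ in place of $L_n$ once the capitals are divided by 15.
For example, let a million true hypotheses $N(0,1)$ be tested against $N(10^{-3},1)$,
using one observation each.
Then $K_n=10^6$, $L_n$ is about 400, and $2H_n\le1/4$.

\section{Conclusion}

The results above leave several questions open.
\begin{itemize}
\item
  Theorem~\ref{thm:complete} does not cover guarantees
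  that depend on the individual capitals of the hypotheses outside $B$.
  How much can be gained by using them?
\item
  The constant $C_\eta$ produced by the proof is large,
  and $K_0$ and $K_1$ depend on the competing method.
  The choice of $\mu$ for problems of moderate size needs an empirical study.
\item
  All our rules use current capitals, so a discovery may later drop out of $R_n$.
  What are the attainable guarantees in terms of running maxima?
\item
  What happens between our model and arbitrary dependence,
  for instance when at most $d$ hypotheses are tested at each step?
\end{itemize}

\appendix

\section{Proofs}
\label{app:proofs}

The completeness theorems rest on two lemmas about lotteries.
A \emph{lottery with prize $z>1$} tests a fresh hypothesis once.
Independently of the past, its capital becomes $z$ with probability $1/z$ and 0 otherwise.
Such a hypothesis is true.

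Let $s=(s_1,\dots,s_m)$ have all terms above 1, and let $t\ge0$ be an integer.
An \emph{attempt at $s$ with budget $t$} plays lotteries with prize $s_1$ until one is won,
then lotteries with prize $s_2$ until one is won, and so on.
It succeeds when all $m$ prizes have been won, and it is abandoned at the $(t+1)$th loss.
In either case it uses at most $m+t$ hypotheses.
Let $p(s,t)$ be its probability of success.

This probability is Gaffke's statistic \cite{Gaffke:2005} for the sample $s$ extended by $t$ zeros.
Upper bounds on that statistic in terms of constant bets are known \cite{Gaffke:2005,Ming/etal:2026}.
We need a lower bound.

\begin{lemma}\label{lem:reverse}
  For $t\ge1$,
  \[
    \frac{1}{p(s,t)}
    \le
    t(t+1)\int_0^1\lambda(1-\lambda)^{t-1}\prod_{i=1}^m(1-\lambda+\lambda s_i)\d\lambda.
  \]
\end{lemma}

\begin{proof}
  Write $P(k):=p(s,k)$ and $\Pi(\lambda):=\prod_i(1-\lambda+\lambda s_i)$, and put $z:=1-\lambda$.
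  With an unlimited budget, the numbers of losses preceding the $m$ wins
  are independent geometric variables
  with generating functions $1/(1-\lambda+\lambda s_i)$ at the point $z$.
  Since $P$ is the distribution function of their sum,
  \[
    \sum_{k\ge0}P(k)z^k=\frac{1}{\lambda\Pi(\lambda)},
    \qquad 0\le z<1.
  \]
  The sequence $P$ is a convolution of $m$ geometric sequences and a constant one.
  Convolution preserves log-concavity of positive sequences \cite{Hoggar:1974},
  so $P$ is log-concave.
  With $\rho:=P(t)/P(t-1)\ge1$ this gives $P(k)\le P(t)\rho^{k-t}$ for all $k\ge0$.
  Summing the geometric series, we get
  \[
    P(t)\,\lambda\Pi(\lambda)\ge\rho^t(1-\rho z),
    \qquad 0\le z<1/\rho.
  \]
  Multiply by $z^{t-1}$ and integrate over $z\in[0,1/\rho)$.
  The right-hand side becomes $\int_0^1y^{t-1}(1-y)\d y=1/(t(t+1))$.
  Extending the integral on the left to $[0,1]$ can only increase it.
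\end{proof}

A \emph{schedule} is a finite sequence of patterns $(s^i,K^i)$ and budgets $t_i$, $i=1,\dots,I$,
such that
\begin{equation}\label{eq:schedule}
  \sum_{j\le i}\bigl(|s^j|+t_j\bigr)\le K^i
  \qquad\text{for all }i.
\end{equation}
To \emph{run} it, make the attempts at $s^1,s^2,\dots$ in turn, stopping at the first success.
If attempt $i$ succeeds, test further fresh hypotheses, leaving their capitals at 1,
until exactly $K^i$ have been tested.
This is possible by \eqref{eq:schedule}, and then the pattern $(s^i,K^i)$ occurs.
The run ends at a bounded stopping time, and all hypotheses in it are true.

With $p_i:=p(s^i,t_i)$, the \emph{value} of the schedule for a function $G\ge0$ on patterns is
\[
  \sum_{i=1}^I p_i\,G(s^i,K^i)\prod_{j<i}(1-p_j).
\]
We say that $G$ \emph{resists lotteries} if every schedule has value at most 1.

\begin{lemma}\label{lem:budget}
  Every attainable guarantee resists lotteries.
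  If $G$ resists lotteries, then every schedule satisfies
  \begin{equation}\label{eq:budget}
    \sum_{i=1}^I p_i\bigl(G(s^i,K^i)-1\bigr)\le1.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $\P$ govern a run, let $\tau$ be its end, and keep all capitals constant after $\tau$.
  Take a martingale test attaining $G$ for this open family.
  If attempt $i$ succeeds, with the set of winners $B$, then $B\subseteq J_{\P}$, and so
  \[
    S^{\P}_\tau\ge\eN_\tau(B\not\subseteq J_Q)\ge G(s^i,K^i).
  \]
  Since $\E(S^{\P}_\tau)\le1$, the value is at most 1.

  For the second statement, let $V_i$ be the value of the schedule
  consisting of the attempts $i,\dots,I$, and let $V_{I+1}:=0$.
  All $V_i$ are at most 1.
  Therefore
  \[
    V_i-V_{i+1}=p_i\bigl(G(s^i,K^i)-V_{i+1}\bigr)\ge p_i\bigl(G(s^i,K^i)-1\bigr),
  \]
  and summing over $i$ gives \eqref{eq:budget}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}
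\label{subsec:complete}

We prove both statements for every $G$ that resists lotteries.
The plan is to use Lemma~\ref{lem:budget} to show that $G$ has a bounded budget
to share between the different orders of magnitude of $K$,
and then to use Lemma~\ref{lem:reverse} to turn each share into a part of $\mu$.

Put $\lambda_0:=(1+\eta)^{-1/2}$,
and choose $\epsilon\in(0,1)$, depending only on $\eta$, so small that
\[
  \omega:=(1-\lambda_0)^{\epsilon}(1+\eta)^{(1-\epsilon)/2}>1.
\]
For a pattern $(s,K)$ write $m:=|s|$ and $L:=K-m$.
Call the pattern \emph{crowded} if $L<\epsilon K$ and \emph{sparse} otherwise.

\paragraph{Crowded patterns.}
A single attempt with budget 0 is a schedule, so $G(s,K)\le1/p(s,0)=\prod_is_i$.
For a crowded pattern,
\begin{equation}\label{eq:crowded}
  \Phi_{\lambda_0}\bigl((1+\eta)s,K\bigr)
  \ge(1-\lambda_0)^L(1+\eta)^{m/2}\prod_is_i
  \ge\omega^K G(s,K).
\end{equation}

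\paragraph{The budget of $G$.}
Give a sparse pattern the budget $t:=L-\lfloor\eta L/4\rfloor$, so that $1\le t\le L$.
Put $\gamma:=8/(\eta\epsilon)$.
A sparse pattern has \emph{order} $j\in\{0,1,\dots\}$ if $\gamma^j\le K<\gamma^{j+1}$.
Let $g_j$ be the supremum of $p(s,t)(G(s,K)-1)^+$ over the sparse patterns of order $j$,
with $\sup\emptyset:=0$.
We claim that
\begin{equation}\label{eq:g}
  \sum_{j\ge0}g_j\le2.
\end{equation}

Take finitely many sparse patterns with $G>1$ whose orders are distinct and of the same parity,
and arrange them by increasing order.
Each has $m+t\le K$.
So the sum of the numbers $m+t$ over the patterns preceding one of order $j$ is at most
\[
  \gamma^{j-1}+\gamma^{j-3}+\dots\le2\gamma^{j-1}=\frac{\eta\epsilon\gamma^j}{4}\le\frac{\eta L}{4},
\]
where $L$ belongs to the pattern of order $j$.
Being an integer, this sum is at most $\lfloor\eta L/4\rfloor=K-m-t$.
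Hence \eqref{eq:schedule} holds, and \eqref{eq:budget} applies.
Taking suprema, we see that the $g_j$ of either parity sum to at most 1.
This proves \eqref{eq:g}.

\paragraph{One measure for each order.}
Let $(s,K)$ be a sparse pattern of order $j$, and put $a:=1/(1+\eta)\in[1/2,1)$.
For $\lambda\in[0,1]$ we have
\[
  1-\lambda+\lambda s_i\le1-a\lambda+a\lambda(1+\eta)s_i,
  \qquad
  1-\lambda\le(1-a\lambda)^{1+\eta},
\]
the second by Bernoulli's inequality.
Since $t\ge(1-\eta/4)L$ and $\eta\le1$,
\[
  (1+\eta)(t-1)\ge(1+\eta/2)L-2.
\]
Using also $1-a\lambda\ge\eta/2$ and $1-a\lambda\le e^{-\lambda/2}$, we obtain
\[
  (1-\lambda)^{t-1}
  \le(1-a\lambda)^{(1+\eta/2)L-2}
  \le\frac{4}{\eta^2}\,e^{-\eta\lambda L/4}(1-a\lambda)^L.
\]
Finally, $t(t+1)\le2\gamma^{2j+2}$ and $L\ge\epsilon\gamma^j$.
Substituting these bounds into Lemma~\ref{lem:reverse} gives
\[
  \frac1{p(s,t)}
  \le\int_0^1\frac{8\gamma^{2j+2}}{\eta^2}\,\lambda\,e^{-\eta\epsilon\gamma^j\lambda/4}\,
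  \Phi_{a\lambda}\bigl((1+\eta)s,K\bigr)\d\lambda.
\]
The right-hand side equals $\Phi_{\nu_j}((1+\eta)s,K)$
for a measure $\nu_j$ on $(0,1]$ that does not depend on the pattern.
As $\int_0^\infty\lambda e^{-u\lambda}\d\lambda=u^{-2}$,
the mass of $\nu_j$ is at most $C:=128\gamma^2/(\eta^4\epsilon^2)$, whatever $j$ is.
By the definition of $g_j$,
\begin{equation}\label{eq:sparse}
  G(s,K)\le1+\frac{g_j}{p(s,t)}\le1+g_j\,\Phi_{\nu_j}\bigl((1+\eta)s,K\bigr).
\end{equation}

\paragraph{Putting the parts together.}
For $K_0\ge1$ define
\[
  \nu:=\omega^{-K_0}\delta_{\lambda_0}+\sum_{j:\,\gamma^{j+1}>K_0}g_j\nu_j.
\]
By \eqref{eq:crowded} and \eqref{eq:sparse},
$G(s,K)\le1+\Phi_\nu((1+\eta)s,K)$ for all patterns with $K\ge K_0$.
The mass of $\nu$ is positive.
By \eqref{eq:g}, it is at most $C_\eta:=1+2C$ and tends to 0 as $K_0\to\infty$.
Let $\mu$ be $\nu$ divided by its mass.
Then $K_0=1$ gives (a), and a large $K_0$ gives (b).
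\qed

\subsection{Proof of Theorem~\ref{thm:FDR-complete}}

For a pattern $(y,K')$, let $G(y,K')$ be the largest value of $|y|/(\alpha|s|)$
over those $(s,K)\in\PPP$ for which $y$ is a subsequence of $s$ and $K-|s|=K'-|y|$.
Set $G(y,K'):=0$ if there are none.

This $G$ resists lotteries.
Indeed, run any schedule on the hypotheses with odd labels.
Suppose it ends with a success for a pattern $(y,K')$ with $G(y,K')>0$,
and let $(s,K)$ attain the maximum above.
Test $|s|-|y|$ hypotheses with even labels,
letting their capitals jump with certainty to the remaining terms of $s$, and stop.
Now $(s,K)$ occurs, so the given procedure makes at least $|s|$ discoveries.
At most $|s|-|y|$ of the tested hypotheses are false.
Hence $\FDP\ge|y|/|s|=\alpha G(y,K')$ at this time.
In all other cases stop at the end of the run.
FDR control at this bounded stopping time shows that the schedule has value at most 1.

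By Sect.~\ref{subsec:complete}, statement (b) of Theorem~\ref{thm:complete} holds for $G$.
Take $\mu$ and $K_0$ for $\kappa:=\eta^2$, and put $K_1:=K_0/q$.
Let $(s,K)\in\PPP$ with $K\ge K_1$, let $r:=|s|$ and $m:=\lfloor qr\rfloor+1\le r$,
and let $y$ consist of the last $m$ terms of $s$.
Then $K':=K-r+m\ge qK\ge K_0$, and so
\[
  1+\eta<\frac q\alpha<\frac{m}{\alpha r}\le G(y,K')\le1+\eta^2\,\Phi_\mu\bigl((1+\eta)y,K'\bigr).
\]
In the situation described in the theorem,
$S^i\ge(1+\eta)s_i$ for all $i\le r$, and $L_n+m\le K'$.
Therefore $D_{r,r-m}\ge\Phi_\mu((1+\eta)y,K')>1/\eta$, and $r^*\ge r$.
\qed

\subsection{Proofs of Propositions~\ref{prop:deFinetti} and~\ref{prop:explicit}}

\begin{proof}[Proof of Proposition~\ref{prop:deFinetti}]
  On the $\FFF_{n-1}$-measurable event $\{k_n=k\}$,
  the product $\prod_i(1-\lambda+\lambda S^{(i)}_n)$ equals $1-\lambda+\lambda S^{(k)}_n$
  times a nonnegative $\FFF_{n-1}$-measurable factor that does not change at step $n$.
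  So the product is a test martingale, or supermartingale, if all $S^{(k)}$ are.
  By Tonelli's theorem the same is true of its $\mu$-average.

  Conversely, let $F$ be a symmetric open martingale merging function.
  Proposition~1 of \cite{Vovk:2024} says that a function
  merging any $K$ uncorrelated test martingales into a test martingale
  is a multiaffine polynomial whose coefficients are nonnegative and sum to 1.
  Thus
  \[
    F(s_1,\dots,s_K,1,1,\dots)=\sum_{A\subseteq\{1,\dots,K\}}w_K(A)\prod_{k\in A}s_k
  \]
  for a unique probability vector $w_K$.
  Setting $s_{K+1}:=1$ shows that $w_K(A)=w_{K+1}(A)+w_{K+1}(A\cup\{K+1\})$.
  By symmetry, $w_K(A)$ depends on $A$ only through $|A|$.
  So the $w_K$ are the finite-dimensional distributions of an exchangeable binary sequence.
  De Finetti's theorem gives a probability measure $\mu$ with
  $w_K(A)=\int\lambda^{|A|}(1-\lambda)^{K-|A|}\mu(\mathrm{d}\lambda)$,
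  which means that $F=F_\mu$.
\end{proof}

In terms of the odds $y:=\lambda/(1-\lambda)$ we have
\begin{equation}\label{eq:odds}
  \Phi_\lambda(s,N)=(1+y)^{-N}\prod_{i=1}^m(1+ys_i)\ge e^{-yN}\prod_{i=1}^m(1+ys_i).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
  Take the $\lambda$ whose odds are $y=(\beta-1)m/(\beta N)$.
  Then $\ell=3+\ln(1/\lambda)$, and \eqref{eq:odds} gives $\Phi_\lambda(s,N)\ge e^{mh(\beta)}$.
  The density of $\mu_0$ at $\lambda$ is $f(\lambda)=\ln3/(\lambda\ell\ln^2\ell)$.
  It decreases in $\lambda$, because $\ell-\ln\ell-2\ln\ln\ell$ increases for $\ell\ge3$.
  Comparing factor by factor, we see that $\Phi_{u\lambda}\ge u^m\Phi_\lambda$ for $u\in[0,1]$.
  Hence
  \[
    \Phi_{\mu_0}(s,N)
    \ge\lambda f(\lambda)\,\Phi_\lambda(s,N)\int_0^1u^m\d u
    \ge\frac{e^{mh(\beta)}}{(m+1)\,\ell\ln^2\ell}.
    \qedhere
  \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thresholds}}

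By Proposition~\ref{prop:lost}, an error of size $N$ at time $n$ implies
$S^{\P}_n\ge\Phi_\mu(s,N)$ for the $\mu$-test,
where $s$ consists of $m$ terms equal to $\beta N/m$.
By Cauchy's condensation test, the series in (a) converges
if and only if $\sum_j\beta(2^j)^{-m}$ does.

\paragraph{Safety.}
In case (a), let $\lambda_j$ have odds $2^{-j}$.
For $2^j\le N<2^{j+1}$, inequality \eqref{eq:odds} gives
$\Phi_{\lambda_j}(s,N)\ge e^{-2}(\beta(2^j)/m)^m$.
Let $\mu$ give $\lambda_j$, $j\ge j_0$, a mass proportional to $\beta(2^j)^{-m}$.
By Ville's inequality, the probability of an error of size at least $2^{j_0}$ is at most
\[
  e^2m^m\sum_{j\ge j_0}\beta(2^j)^{-m},
\]
which tends to 0 as $j_0\to\infty$.
In case (b), Proposition~\ref{prop:explicit} gives
$\Phi_{\mu_0}(s,N)\ge(\ln N)^{c\,h(\beta)-1-o(1)}\to\infty$,
and Ville's inequality applies again.

\paragraph{Failure.}
Fix an integer $\gamma\ge2$ and test the hypotheses once each, in their natural order.
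For all large $j$, put $N:=\gamma^j$
and test those in the block $(\gamma^{j-1},\gamma^j]$ by lotteries with prize $\beta(N)N/m(N)$.
Leave the finitely many earlier capitals at 1.
The number of winners in the block is binomial with mean $\rho:=m/\beta'$,
where $\beta':=\beta/(1-1/\gamma)$.
Since $\rho\le m$ and $m^2/N\to0$, it equals $m$ with probability
\[
  (1+o(1))\,e^{-\rho}\rho^m/m!.
\]
When it does, there is an error of size $N$ at time $n=N=K_n$.

In case (a) take $\gamma:=2$.
The probability is then at least a constant multiple of $\beta(2^j)^{-m}$.
In case (b) take $\gamma$ so large that $c\,h(\beta')<1$.
By Stirling's formula the probability is of order
$m^{-1/2}e^{-mh(\beta')}=j^{-c\,h(\beta')+o(1)}$.
In both cases the probabilities have an infinite sum.
The blocks are independent, so the second Borel--Cantelli lemma completes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:eBH}}

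For (a), choose $q<\alpha$ so close to $\alpha$
that $\beta':=\beta q/\alpha>1$ and $cq\,h(\beta')>1$.
Put $\delta:=\alpha-q$.
Let $r$ and $N$ be as in the statement, and let $m:=\lfloor qr\rfloor+1$.
Then $S^r\ge\beta'N/m$, $N\ge L_n+m$, and $\ln N\le e^{r/c}\le e^{m/(cq)}$.
Proposition~\ref{prop:explicit} gives
\[
  D_{r,r-m}\ge\exp\Bigl(m\bigl(h(\beta')-\tfrac1{cq}\bigr)-O(\ln(m+1))\Bigr),
\]
where the implied constant depends only on $c$, $q$, and $\beta'$.
This exceeds $1/\delta$ for all $r\ge r_0$ if $r_0$ is large enough.

For (b), use the continuity of $h$ to choose $q\in(\alpha,1)$, $\beta'>\beta q/\alpha$, and $c'>cq$
with $c'h(\beta')<1$.
Take the family on which the rule of Theorem~\ref{thm:thresholds}(b)
with parameters $\beta'$ and $c'$ fails, and give its hypotheses odd labels.
Fix a large $N_0$.
Almost surely there is a first time at which $K\ge N_0$ hypotheses have been tested
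and at least $m:=\lceil c'\ln\ln K\rceil$ of them have capital at least $\beta'K/m$.
At that time put $r:=\lfloor m/q\rfloor\ge m$,
test $r-m$ hypotheses with even labels whose capitals jump with certainty to $\beta'K/m$,
and stop.
Call this stopping time $\tau$.

As $K\to\infty$ we have $r\sim m/q$ and $K_\tau=K+r-m\sim K$.
So, if $N_0$ is large enough, \eqref{eq:eBH} holds with $N=K_\tau$,
and $r\ge\max(r_0,c\ln\ln K_\tau)$.
A procedure with the stated property makes at least $r$ discoveries at time $\tau$.
At most $r-m$ of the tested hypotheses are false, so $\FDP_\tau\ge m/r\ge q$.
Therefore $\E(\FDP_{\min(\tau,n)})\ge q\,\P(\tau\le n)>\alpha$ for large $n$.
\qed

\subsection{Proof of Proposition~\ref{prop:Hellinger}}

Clearly $X^{(k)}_0=1$, and $X^{(k)}$ changes only when $k_n=k$.
Consider such a step for a true $k$.
Write $u:=(S^{(k)}_{n-1})^{1/2}$, $c:=c^{(k)}_{n-1}$, $b:=b_n$, and $x:=(u-c)^2$,
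and let $c'=bc$ and $x'$ be the values of $c$ and $x$ after the step.
Then
\[
  \E(x'\mid\FFF_{n-1})\le u^2-2b^2cu+b^2c^2=x+(1-b^2)\,c\,(2u-c).
\]
Here $2u-c=2(u-c)+c\le2+x$ and $0\le(1-b^2)c\le2(c-c')$.
Hence
\[
  \E(2+x'\mid\FFF_{n-1})\le(2+x)\bigl(1+2(c-c')\bigr)\le(2+x)\,e^{2(c-c')},
\]
which is the supermartingale property of $X^{(k)}$.

The remaining statements hold for all $k$ and $n$, and we drop these indices.
From $X\ge e^{-2(1-c)}\ge1-2(1-c)$ we get the bound on the lost capital.
By the Cauchy--Schwarz inequality,
$S\le\bigl(1+\frac12(\sqrt S-c)^2\bigr)(2+c^2)$.
The function $e^{-2(1-c)}/(2+c^2)$ increases on $[0,1]$,
so $X\ge S/(2e^2)\ge S/15$.
\qed

\end{document}
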